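# Universal Shannon Ciphers under Interactive Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the framework of Oohama and Santoso for ciphers whose key leaks through a noisy, rate-limited side channel, and we allow the leakage to depend on the ciphertext. An analyst holds the ciphertext and a probe holds the noisy key. Both know the cipher, and they interact for any number of rounds, at rates $R_0\ge0$ and $R_1>0$ respectively. For a discrete memoryless key $K$ and observation $Z$, we prove that ciphertexts of rate $R_C$ can protect messages of rate $R\le R_C$ if
$$R<\min\{h(R_1),\ H(K|Z)+|R_C-R_0|^+\},$$
where $h$ is the boundary of the one helper source coding region. Under the opposite strict inequality every cipher is broken. The cipher attaining the bound is universal and has exponentially small leakage, but it is not explicit. We extend the formula to several probes observing independent parts of the key. For arbitrary finite keys and conditionally independent probes we give nearly matching one-shot bounds. The main tool is a leftover hash lemma for a fixed, publicly known hash function and interacting observers with conditionally independent observations.

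## I. Introduction

We study source encryption under side-channel attacks in the framework posed by Oohama and Santoso [1], [2], which grew out of [3]. Their adversary observes the key through a noisy channel, compresses the observation at a limited rate, and only then combines it with the ciphertext. They relate the secure rates to one helper source coding, and in [2] they seek ciphers that do not depend on the key distribution, the channel, or the measuring device.

A ciphertext is public, however, and an adversary can use it to decide what the device should report. If the device receives the whole ciphertext, it can run the entire attack itself and return one bit, so its rate limit protects nothing. This difficulty is known as after-the-fact leakage [8]. The question is how much steering of the device a cipher can withstand.

We answer this question for memoryless keys and side channels, with no limit on the number of rounds. For ciphertexts of the same rate as the message, the answer is a sharp threshold. Steering at any rate below $H(K|Z)$ costs nothing in secure rate. Steering at any rate above $H(K|Z)$ reduces the secure rate to that against an adversary with no rate limit. Each additional bit of randomized ciphertext raises the threshold by one bit.

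The obstacle in the proof is that the attack is chosen after the cipher. The usual leftover hash lemma then does not apply, and noisy observers have too many strategies for a direct union bound to reach these rates. We prove a new hash lemma for this setting. If the observations are conditionally independent given the input of the hash function, its output stays secret as long as *no single observer* can confine that input to a list of about the size of the output alphabet. This holds even when the observations together determine the input.

## II. Problem Formulation

### A. Preliminaries

All alphabets are finite and logarithms are natural. We write $[N]=\{1,\dots,N\}$ and $|a|^+=\max\{a,0\}$. The total variation distance is $d(\cdot,\cdot)$, and $h_{\rm b}$ is the binary entropy function.

For random variables $(S,V)$ and real $T>0$, let $\Gamma_T(S|V)$ be the largest probability that $S$ belongs to a list of at most $T$ values chosen as a function of $V$. For every $\theta>0$,
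$$\Pr\{p(S|V)>1/T\}\le\Gamma_T(S|V)\le\Pr\{p(S|V)>\theta\}+T\theta.\tag{1}$$
The first bound uses the list $\{s:p(s|V)>1/T\}$. The second holds because list elements of probability at most $\theta$ contribute at most $T\theta$.

### B. Basic System Description

*Key and side channels:* A *model* is a distribution
$$p_K(k)\prod_{l=1}^LW_l(z_l|k)$$
of a key $K\in\mathcal K$ and observations $Z_l\in\mathcal Z_l$. Thus the observations are conditionally independent given the key. In a *memoryless model*, the key $K^n$ and the observations $Z_l^n$ consist of $n$ independent copies of a fixed model. A memoryless model is *split* if $K=(K_1,\dots,K_L)$ and the pairs $(K_l,Z_l)$ are mutually independent. Every memoryless model with $L=1$ is split, and this is the case considered in [1], [2].

*Encryption:* An $(N,N_C)$ cipher consists of a possibly randomized map $\Phi:\mathcal K\times[N]\to[N_C]$ and a map $\Psi:\mathcal K\times[N_C]\to[N]$ such that $\Psi(k,\Phi(k,m))=m$ always holds. The message $M$ and the randomness of $\Phi$ are independent of each other and of $(K,Z_1,\dots,Z_L)$. The ciphertext is $C=\Phi(K,M)$. A sequence of ciphers has rates $(R,R_C)$ if $n^{-1}\log N\to R$ and $n^{-1}\log N_C\to R_C$.

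*Interactive attacks:* Terminal $0$, the *analyst*, holds $C$. Terminal $l\ge1$, a *probe*, holds $Z_l$. The terminals write bits on a common board. The contents of the board determine who writes next and when to stop. Each bit is a function of the writer's input and the earlier bits. The final contents form the transcript $\Pi$.

The attack has *budget* $\mathbf b=(b_0,\dots,b_L)$ if terminal $l$ never writes more than $b_l$ bits. It may depend arbitrarily on the cipher and the model. Induction along the transcript gives the following standard facts.

**Property 1.**

a) The inputs producing a transcript $\pi$ form a product set $A_0(\pi)\times\dots\times A_L(\pi)$.

b) If all inputs except that of terminal $l$ are fixed, at most $2^{b_l}$ transcripts occur. The inverse image of each such $\pi$ is $A_l(\pi)$.

### C. Security Criterion and Problem Set Up

**Definition 1.** For a cipher and a model, set
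$$\Delta(\mathbf b)=\max_{\text{attacks}}\ \max_{p_M}I(M;C,\Pi),\qquad
\mathrm{Adv}(\mathbf b)=\max_{\text{attacks}}\ \max_{m,m'}d(p_{C\Pi|m},p_{C\Pi|m'}),$$
where the attacks have budget $\mathbf b$. For a memoryless model, attack rates $R_0\ge0$ and $R_1,\dots,R_L>0$ mean $b_l=\lfloor nR_l/\log2\rfloor$. We then write $\Delta^{(n)}$ and $\mathrm{Adv}^{(n)}$.

Here $\Delta$ is the maximum mutual information criterion of [1]. Randomized attacks increase neither quantity, as one sees by fixing their coins.

**Remark 1.** The setting of [1], [2] has $L=1$, $b_0=0$, $N_C=N$, and a memoryless plaintext $X^n$. A cryptosystem there, restricted to its correctly decoded plaintexts, is a cipher in our sense. Conversely, our cipher can be preceded by a universal source code, which is reliable when $R>H(X)$. We may therefore work with the compressed message $M$.

## III. Previous Results

### A. One Helper Source Coding

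For a pair $(K,Z)$, define
$$h(r)=\min\{H(K|U):\ U\leftrightarrow Z\leftrightarrow K,\ I(U;Z)\le r\}.$$
This function is convex, nonincreasing, and at least $H(K|Z)$. We use the following result.

**Theorem A** (Ahlswede and Körner [5], Wyner [6], Oohama [7]). Let $(K^n,Z^n)$ be memoryless. Encode $Z^n$ into at most $e^{nr}$ values and, separately, $K^n$ into at most $e^{nr'}$ values. A decoder estimates $K^n$ from the two values.

a) If $r>0$ and $r'>h(r)$, there are codes whose probability of correct decoding tends to one.

b) If $r'<h(r)$, this probability is at most $5e^{-nF}$ for every code, where $F>0$ depends only on $(r,r',p_{KZ})$.

### B. Attacks without Interaction

Watanabe and Oohama [4] studied privacy amplification against an eavesdropper who stores a compressed observation. For the Shannon cipher, [1] proves the strong converse $R\le h(R_1)$. The papers [1], [2] also state matching direct theorems based on affine maps.

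**Remark 2.** We do not use those direct theorems. In the proof of [2, Proposition 2], the affine map is selected after the adversary's encoder has been fixed. Definition 1, like the definition in [2], requires the opposite order, and the order matters. Suppose that $Z=K$ and encryption is deterministic. The probe can fix two messages, report a position where their ciphertexts differ, and add the symbol of the first ciphertext there. These $O(\log n)$ bits give $\Delta\ge\log2$.

### C. Related Models

Halevi and Lin [8] treat after-the-fact leakage for public-key encryption. Bounded leakage from noiselessly observed shares is the subject of two-source extraction [9], leakage-resilient storage [10], and recent work on multiparty and continual leakage [11], [12]. Brian et al. [13] simulate noisy leakage by bounded leakage. Mirmohseni and Papadimitratos [14] study wiretap channels with constrained collusion. The leftover hash lemma [15] and its sharp forms [16] require a hash function independent of the side information.

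To our knowledge, the optimal rates when the leakage is at once noisy, rate-limited, and interactive have not been determined before.

## IV. Main Results

For a split memoryless model, let $h_l$ be the function $h$ of the pair $(K_l,Z_l)$. Set
$$H_0=\sum_{l=1}^Lh_l(R_l),\qquad H_j=H(K_j|Z_j)+\sum_{l\in[L]\setminus\{j\}}h_l(R_l)\quad(j\in[L]),$$
$$R^*=\min\Big\{H_0,\ \min_{j\in[L]}H_j+|R_C-R_0|^+\Big\}.$$

**Theorem 1.** Let $0<R\le R_C$.

a) There is a sequence of ciphers of rates $(R,R_C)$, depending only on $(\mathcal K,R,R_C)$, with the following property. For every split memoryless model with key alphabet $\mathcal K$, and all attack rates with $R<R^*$, both $\mathrm{Adv}^{(n)}$ and $\Delta^{(n)}$ decay exponentially. If $R_C=R$, the ciphers are deterministic and have $N_C=N$.

b) For every split memoryless model and all attack rates with $R>R^*$, every sequence of ciphers of rates $(R,R_C)$ satisfies
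$$\mathrm{Adv}^{(n)}\to1,\qquad \liminf_{n\to\infty}\Delta^{(n)}/n>0.$$

Since $R-|R-R_0|^+=\min\{R,R_0\}$, we obtain the following.

**Corollary 1.** Consider a memoryless model with $L=1$, and let $R_C=R$. Security is attainable if
$$R<h(R_1)\quad\text{and}\quad\min\{R,R_0\}<H(K|Z).$$
It is impossible if either inequality is strictly reversed.

For one probe, Theorem 1 has the following consequences.

1. The one-way bound $h(R_1)$ is attained against all interactive attacks with $R_0<H(K|Z)$. Below this threshold there is no tradeoff between $R$ and $R_0$.
2. If $H(K|Z)<R<h(R_1)$, the infimum of the expansions $R_C-R$ that give security is $|R_0-H(K|Z)|^+$.
3. The designer needs to know neither the key distribution, nor the side channel, nor the attack rates.

For example, take uniform key bits, a binary symmetric side channel with crossover probability $0.11$, and $R_1=0.5$ bit. Then $H(K|Z)\approx0.500$ bit and, by Mrs. Gerber's lemma [17], $h(R_1)\approx0.713$ bit. Without expansion, the secure rate drops from the second value to the first as $R_0$ crosses $H(K|Z)$.

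Theorem 1 follows from a result for arbitrary models. Given $b_1,\dots,b_L$, define
$$G_0(T)=\max\Gamma_T(K|\Pi),\qquad G_l(T)=\max\Gamma_T(K|Z_l,\Pi)\quad(l\in[L]).$$
The maxima are over protocols with budget $(0,b_1,\dots,b_L)$. These are source coding quantities and involve no cipher. Set $D=\lceil N_C2^{-b_0}\rceil$, and let $\mathbf e_l$ denote the budget of one bit for terminal $l$.

When $N$ divides $N_C$, we use the following version of Shannon's *random cipher* [18]. Independently for each key $k$, draw a uniform bijection $\tau_k:[N]\times[N_C/N]\to[N_C]$. These bijections are then fixed and made public. The encryption of $m$ is $\tau_k(m,\cdot)$ evaluated at a fresh uniform element of $[N_C/N]$.

**Theorem 2.** Fix any model and $0<\varepsilon\le1/2$. With $|\mathcal Z_0|:=N_C$, set
$$q=\Big\lceil\varepsilon^{-1}\sum_{l=0}^L\log\big(11(L+1)|\mathcal K|N_C|\mathcal Z_l|\big)\Big\rceil.$$

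a) Suppose that $N$ divides $N_C$. With probability at least $1-e^{-1/\varepsilon}$, the random cipher satisfies, for all $\mathbf b$,
$$\mathrm{Adv}(\mathbf b)\le G_0(q^9N)+\sum_{l=1}^LG_l(q^9N/D)+7\varepsilon.\tag{2}$$

b) Every $(N,N_C)$ cipher satisfies, for all $\mathbf b$, $l\in[L]$, and integers $r\ge1$,
$$\mathrm{Adv}(\mathbf b+\mathbf e_l)\ge G_l(\varepsilon N/D)-\varepsilon,$$
$$\Delta(\mathbf b+r\mathbf e_l)\ge\big\{r[G_l(\varepsilon N/D)-2^r\varepsilon]-1\big\}\log2.$$
The same bounds hold for $\mathrm{Adv}(\mathbf b)$ and $\Delta(\mathbf b)$ with $G_0(\varepsilon N)$ in place of $G_l(\varepsilon N/D)$.

Theorem 2 covers keys with memory and several probes observing the same key. For those models we do not claim a single-letter expression for $G_l$. The two parts are close enough to give the shape of the transition.

**Corollary 2.** Consider a memoryless model with $L=1$, $H(K|Z)<R<h(R_1)$, and $\sigma^2:=\mathrm{Var}[\log p(K|Z)]>0$. Let $N$ divide $N_C$, with rates $(R,R_C)$. Suppose that $1\le b_1\le nR_1/\log2$ and
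$$b_0\log2=\log(N_C/N)+nH(K|Z)+x\sigma\sqrt n+o(\sqrt n).$$
Then the infimum of $\mathrm{Adv}(\mathbf b)$ over all $(N,N_C)$ ciphers converges to $(2\pi)^{-1/2}\int_{-\infty}^xe^{-v^2/2}\,dv$.

We finally state the hash lemma. Let $(S,Y_1,\dots,Y_J)$ have distribution $p_S(s)\prod_lW_l(y_l|s)$ on $\mathcal S\times\prod_l\mathcal Y_l$. Call a random variable $\Pi$ *rectangular* if
$$p(\pi|s,y_1,\dots,y_J)=\prod_{l=1}^Ja_l(\pi,y_l)$$
for some nonnegative functions $a_l$. The transcript of any finite protocol on a common board is rectangular, even with private coins.

Call a random map $F:\mathcal S\to[N]$ *well spread* if, for all $B\subseteq\mathcal S$, $m\in[N]$, and $\lambda\ge0$,
$$\mathbf E\,e^{-\lambda|B\cap F^{-1}(m)|}\le\exp\{-(1-e^{-\lambda})|B|/N\}.\tag{3}$$
A uniformly random function is well spread.

**Theorem 3.** Let $Y_1,\dots,Y_J$ be conditionally independent given $S$. Let $F$ be well spread, $N\le|\mathcal S|$, and $0<\varepsilon\le1/2$. Set
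$$\Lambda=\sum_{l=1}^J\log(11J|\mathcal S||\mathcal Y_l|),\qquad q=\lceil\Lambda/\varepsilon\rceil,\qquad\theta=\frac1{q^8N}.$$
With probability at least $1-e^{-1/\varepsilon}$, the realization $f$ of $F$ has the following property. For every rectangular $\Pi$, every $\pi$ of positive probability, and every $m$,
$$N\Pr\{f(S)=m\mid\Pi=\pi\}\ge1-5\varepsilon-\sum_{l=1}^J\Pr\{p(S|Y_l,\Pi)>\theta\mid\Pi=\pi\}.\tag{4}$$
In particular, with $u_N$ the uniform distribution on $[N]$,
$$d(p_{f(S)\Pi},\,u_N\times p_\Pi)\le5\varepsilon+\sum_{l=1}^J\Gamma_{q^8N}(S|Y_l,\Pi).\tag{5}$$

**Remark 3.** The protocol may depend on $f$, and neither its length nor its number of rounds enters the bound. Each term conditions on only one observation. Appendix D shows that conditional independence cannot be dropped.

## V. Proofs of the Main Results

The method for Theorem 3 is to replace each level set of a posterior distribution by a subset with a short description. A level set at a lower level is given a longer description.

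Three known ideas enter. Approximation by sampling is Maurey's empirical method [19]. The choice of sample size is that of channel resolvability [20]. The use of lower bounds alone is familiar from corruption bounds [21] and the coefficient H technique [22].

In Subsections A and B we use the notation of Theorem 3. Note that
$$q\ge2J/\varepsilon,\qquad 11J|\mathcal S|\le e^\Lambda\le e^{q\varepsilon},\qquad\log(|\mathcal S|/\varepsilon)\le\Lambda+\varepsilon^{-1}-1\le q.\tag{6}$$

### A. Sparse Sets and Their Properties

For an integer $t\ge1$, let $\mathcal B_t$ be the family of all sets
$$\Big\{s\in\mathcal S:\ p_S(s)\prod_{l=1}^J\sum_{i=1}^t\alpha_{l,i}W_l(y_{l,i}|s)>1\Big\},\tag{7}$$
where $y_{l,i}\in\mathcal Y_l$ and $\alpha_{l,i}\ge0$. A set is *$t$-sparse* if it is an intersection of $q$ members of $\mathcal B_t$. These families do not depend on $F$ or on any protocol.

**Lemma 1.** $|\mathcal B_t|\le e^{t\Lambda}$.

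**Lemma 2.** With probability at least $1-e^{-1/\varepsilon}$, for all $t\ge1$, all $t$-sparse $B$, and all $m$,
$$|B\cap F^{-1}(m)|\ge(1-\varepsilon)|B|/N-3q^2t.\tag{8}$$

Both lemmas are proved in Appendix A.

### B. A Key Proposition

Let $Q$ be any probability distribution of the form
$$Q(s,y_1,\dots,y_J)=p_S(s)\prod_{l=1}^Ja_l(y_l)W_l(y_l|s),\qquad a_l\ge0.\tag{9}$$
Write $Q(s)$ for its marginal on $S$. Write $Q_l$ for the marginal and conditional distributions of $(S,Y_l)$. For $Q(s)>0$, define
$$\beta_l(s)=\sum_{y:\,Q_l(s|y)>\theta}Q_l(y|s),\qquad g(s)=e^{-\varepsilon}Q(s)\Big|1-\varepsilon-\sum_{l=1}^J\beta_l(s)\Big|^+.$$
Set both to zero when $Q(s)=0$.

**Proposition 1.** We have $g(s)\le\theta$ for all $s$. For every $u\in(0,\theta]$ there is a $\lceil q^3\theta/u\rceil$-sparse set $B_u$ such that
$$\{s:g(s)>u\}\subseteq B_u\subseteq\{s:Q(s)>u\}.$$

The proof is given in Appendix B.

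*Proof of Theorem 3:* Fix $f$ satisfying (8). Let $Q$ be the conditional distribution of $(S,Y_1,\dots,Y_J)$ given $\Pi=\pi$. It has the form (9). The sum on the right of (4) equals $\bar\beta:=\sum_sQ(s)\sum_l\beta_l(s)$, and
$$1\ge\sum_sg(s)\ge e^{-\varepsilon}|1-\varepsilon-\bar\beta|^+\ge1-2\varepsilon-\bar\beta.\tag{10}$$
Set $u_0=\varepsilon\theta/|\mathcal S|$. Then
$$\begin{aligned}
NQ(f^{-1}(m))&=N\int_0^\infty|\{s:Q(s)>u\}\cap f^{-1}(m)|\,du\\
&\overset{\rm(a)}\ge N\int_{u_0}^\theta|B_u\cap f^{-1}(m)|\,du\\
&\overset{\rm(b)}\ge\int_{u_0}^\theta\Big[(1-\varepsilon)|\{s:g(s)>u\}|-\frac{6q^5N\theta}{u}\Big]du\\
&\overset{\rm(c)}\ge(1-\varepsilon)\Big(\sum_sg(s)-\varepsilon\Big)-\frac6{q^2}\\
&\overset{\rm(d)}\ge1-5\varepsilon-\bar\beta.
\end{aligned}$$
Step (a) uses the second inclusion in Proposition 1. Step (b) uses (8), the first inclusion, and $\lceil q^3\theta/u\rceil\le2q^3\theta/u$. Step (c) uses $g\le\theta$, $|\mathcal S|u_0\le\varepsilon$, and $\log(\theta/u_0)\le q$. Step (d) uses (10) and $6/q^2\le3\varepsilon^2/2\le\varepsilon$. This proves (4).

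The distance in (5) equals $\sum_{\pi,m}p(\pi)\,|N^{-1}-p(m|\pi)|^+$. Hence (5) follows from (4) and (1). ∎

### C. Proof of Theorem 2

*Proof of part a):* We first check that the decryption map $\Psi$ of the random cipher is well spread on $\mathcal K\times[N_C]$. The count $|B\cap\Psi^{-1}(m)|$ is a sum of independent hypergeometric variables, one for each key, with total mean $|B|/N$. By Hoeffding [23, Theorem 4], the expectation of a continuous convex function of a hypergeometric variable is at most that for the corresponding binomial variable. This gives (3).

Let $M$ be uniform. For every realization of the cipher, $C$ is then uniform and independent of $(K,Z_1,\dots,Z_L)$, and $M=\Psi(K,C)$. Apply Theorem 3 with
$$S=(K,C),\qquad Y_0=C,\qquad Y_l=Z_l\quad(l\in[L]),\qquad F=\Psi.$$
These $L+1$ observations are conditionally independent given $S$, and their joint law with $S$ does not depend on the cipher. Fix a cipher satisfying (4).

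Consider an attack and two messages $m,m'$. Let the analyst append the indicator of an event attaining $d(p_{C\Pi|m},p_{C\Pi|m'})$, and denote the extended transcript again by $\Pi$. The analyst now writes at most $b_0+1$ bits, and it suffices to bound $d(p_{\Pi|m},p_{\Pi|m'})$.

We have $p(\pi|m)=Np(\pi)\Pr\{M=m|\Pi=\pi\}$. Thus (4) gives a common lower bound on $p(\pi|m)$ and $p(\pi|m')$. Since $d(P,P')=1-\sum_\pi\min\{P(\pi),P'(\pi)\}$,
$$d(p_{\Pi|m},p_{\Pi|m'})\le5\varepsilon+\sum_{l=0}^L\Pr\{p(K,C|Y_l,\Pi)>\theta\}.\tag{11}$$
The probabilities on the right are computed with $M$ uniform.

Given $C=c$, the law of $(K,Z_1,\dots,Z_L)$ is unchanged, and the analyst's bits are functions of earlier bits. The attack is then equivalent to a protocol with budget $(0,b_1,\dots,b_L)$. By (1), the term $l=0$ in (11) is at most $G_0(q^8N)$.

Now let $l\ge1$. By Property 1 a), given $\Pi=\pi$ the ciphertext is uniform on $A_0(\pi)$ and independent of $(K,Z_l)$. Therefore
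$$p(K,C|Z_l,\Pi)=\frac{p(K|Z_l,\Pi,C)}{|A_0(\Pi)|}.$$
The event $|A_0(\Pi)|<D/q$ is empty if $D=1$. Otherwise $D\le2N_C2^{-b_0}$. Fixing the inputs of the probes and using Property 1 b), we bound the probability of this event by $2^{b_0+1}D/(qN_C)\le4/q$. Hence the $l$-th term in (11) is at most
$$\frac4q+\Pr\Big\{p(K|Z_l,\Pi,C)>\frac D{q^9N}\Big\}\le\frac4q+G_l(q^9N/D),$$
where we again conditioned on $C$ and used (1). Since $4L/q\le2\varepsilon$, we obtain (2). ∎

*Proof of part b):* Divide $[N_C]$ into at most $2^{b_0}$ cells of size at most $D$. The analyst writes the index of the cell containing $C$. The probes run a protocol attaining $G:=G_l(\varepsilon N/D)$, and probe $l$ forms its list of keys.

Probe $l$ decrypts every ciphertext in the cell under every listed key. This produces a set $\mathcal M$ of at most $\varepsilon N$ messages. Whichever message was sent, it belongs to $\mathcal M$ with probability at least $G$.

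Fix $m'$. Since $|\mathcal M|\le\varepsilon N$, some $m$ satisfies $\Pr\{m\in\mathcal M|M=m'\}\le\varepsilon$. Writing the indicator of $m\in\mathcal M$ gives advantage at least $G-\varepsilon$.

Next draw $m_1,\dots,m_{2^r}$ independently and uniformly, and send $m_{i^*}$ for a uniform index $i^*$. The probe uses $r$ bits to write the least $i$ with $m_i\in\mathcal M$, or any index if there is none. Given $i^*$, each unsent $m_i$ is independent of $\mathcal M$. The written index therefore equals $i^*$ with probability at least $G-2^r\varepsilon$. Fix messages for which this holds. Fano's inequality and data processing give the bound on $\Delta$.

For the bounds with $G_0$, the analyst forms the list of keys and decrypts $C$ under each of them. The same two tests then need no further communication. ∎

### D. Proofs of Theorem 1 and Corollary 2

The next lemma is proved in Appendix C.

**Lemma 3.** Fix a split memoryless model, attack rates, $0\le j\le L$, and $\gamma>0$.

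a) $G_j(e^{n(H_j-\gamma)})$ decays exponentially.

b) $G_j(e^{n(H_j+\gamma)})\to1$. For $j\ge1$ this remains true when $b_j$ is replaced by zero.

*Proof of Theorem 1 a):* Take $N=\lceil e^{nR}\rceil$ and $N_C=N\lceil e^{n(R_C-R)}\rceil$.

Consider all memoryless models with key alphabet $\mathcal K$ that have at most $n$ probes, observation alphabets $[a]$ with $a\le n$, and all entries of $p_K$ and $W_l$ multiples of $2^{-n}$. There are $e^{O(n^3)}$ of them. Apply Theorem 2 a) at block length $n$ to each of them, with each $\varepsilon=e^{-i}$ for integers $\sqrt n\le i\le n$. The total failure probability is at most
$$n\,e^{O(n^3)}\exp(-e^{\sqrt n})\to0.$$
For each large $n$, fix a cipher for which none of these applications fails. This choice depends only on $(\mathcal K,R,R_C)$.

Any fixed memoryless model is, at large block length $n$, within total variation $O(n2^{-n})$ of one of these models with the same alphabet sizes. Changing the model by $\eta$ in total variation changes $\mathrm{Adv}$ by at most $2\eta$ and each $G_l$ by at most $\eta$. Thus (2) holds for the fixed model and all the above $\varepsilon$, with an additional term $O(n2^{-n})$.

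Suppose now that the model is split and $R<R^*$. Choose $0<\gamma<\min\{1,(R^*-R)/11\}$ and $i=\lceil n\gamma\rceil$. Then $q=O(ne^{n\gamma})$ and $n^{-1}\log D\to|R_C-R_0|^+$. For large $n$,
$$q^9N\le e^{n(H_0-\gamma)},\qquad q^9N/D\le e^{n(H_j-\gamma)}\quad(j\in[L]).$$
By Lemma 3 a), $\mathrm{Adv}^{(n)}$ decays exponentially.

It remains to bound $\Delta^{(n)}$. Fix an attack and $p_M$, and put $V=(C,\Pi)$. Couple $V$ with a variable $V'\sim p_{V|M=1}$, independent of $M$, so that $\Pr\{V\ne V'\}\le\mathrm{Adv}^{(n)}$. Let $E$ be the indicator of $V\ne V'$. Once $\mathrm{Adv}^{(n)}\le1/2$,
$$I(M;V)\le I(M;V,E|V')\le h_{\rm b}(\mathrm{Adv}^{(n)})+\mathrm{Adv}^{(n)}\log N.$$
This also decays exponentially. ∎

*Proof of Theorem 1 b):* Choose $\gamma>0$ with $3\gamma<R-R^*$ and $\gamma<\min_{l\ge1}R_l$. Set $\varepsilon=e^{-n\gamma}$ and $r=\lfloor n\gamma/(2\log2)\rfloor$, so that $2^r\varepsilon\to0$.

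If $R^*=H_0$, Lemma 3 b) gives $G_0(\varepsilon N)\to1$. Otherwise $R^*=H_j+|R_C-R_0|^+$ for some $j\ge1$. The lemma then gives $G_j(\varepsilon N/D)\to1$ with probe $j$ silent, and the $r$ further bits fit within that probe's rate. In both cases Theorem 2 b) gives the assertion. ∎

*Proof of Corollary 2:* With one probe, the transcript in the definition of $G_1$ is a function of $Z^n$. Hence $G_1(T)=\Gamma_T(K^n|Z^n)$ for every $b_1$. Since $R>H(K|Z)$, we have $N_C2^{-b_0}\to\infty$, and so
$$\log(N/D)=nH(K|Z)+x\sigma\sqrt n+o(\sqrt n).$$
Take $\varepsilon=1/n$, so that $q=O(n^2)$. By (1) and the central limit theorem, both $G_1(q^9N/D)$ and $G_1(\varepsilon N/D)$ converge to the stated value. By Lemma 3 a), $G_0(q^9N)\to0$. Theorem 2 a) gives the upper bound. Theorem 2 b), applied to the budget $(b_0,0)$, gives the lower bound. ∎

## Appendix

### A. Proofs of Lemmas 1 and 2

We use Warren's theorem [24]: if $w\ge v$, then $w$ real polynomials of degree at most $J\ge1$ in $v$ variables take at most $(4eJw/v)^v$ sign patterns in $\{-1,+1\}^w$. If $w<v$, there are at most $2^v$ patterns. In both cases there are at most $(11Jw)^v$.

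*Proof of Lemma 1:* There are $\prod_l|\mathcal Y_l|^t$ choices of the points $y_{l,i}$. Fix one. The set (7) is determined by the signs of $|\mathcal S|$ polynomials of degree at most $J$ in the $Jt$ variables $\alpha_{l,i}$.

Multiplying all $\alpha_{1,i}$ by a number slightly less than one removes any zero signs and preserves the set. Hence at most $(11J|\mathcal S|)^{Jt}$ sets arise. The product of the two counts is $e^{t\Lambda}$. ∎

*Proof of Lemma 2:* Fix $t,B,m$ and put $\mu=|B|/N$. By Markov's inequality and (3) with $\lambda=\varepsilon$, the bound (8) fails with probability at most
$$\exp\{\varepsilon(1-\varepsilon)\mu-3\varepsilon q^2t-(1-e^{-\varepsilon})\mu\}\le e^{-3qt\Lambda}.$$
By Lemma 1 there are at most $e^{qt\Lambda}$ sets that are $t$-sparse. Since $N\le e^\Lambda/11$, the total failure probability is at most
$$N\sum_{t\ge1}e^{-2qt\Lambda}\le e^{-q\Lambda}\le e^{-1/\varepsilon}.\qquad∎$$

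### B. Proof of Proposition 1

For every $l$,
$$g(s)\le Q(s)(1-\beta_l(s))=\sum_{y:\,Q_l(s|y)\le\theta}Q_l(y)Q_l(s|y)\le\theta.$$
This is the first assertion.

Fix $u\in(0,\theta]$ and set $t=\lceil q^3\theta/u\rceil$. Put $\bar a_l(s)=\sum_ya_l(y)W_l(y|s)$, so that $Q(s)=p_S(s)\prod_l\bar a_l(s)$. For $l\in[J]$ and $i\in[t]$, draw independent samples $Y_{l,i}$ from the marginal $Q_l(y)$. Define
$$\tilde Q(s)=p_S(s)\prod_{l=1}^J\frac1t\sum_{i=1}^t\frac{a_l(Y_{l,i})W_l(Y_{l,i}|s)}{Q_l(Y_{l,i})}.$$
Take $q$ independent copies $\tilde Q^{(1)},\dots,\tilde Q^{(q)}$, and set
$$B=\bigcap_{j=1}^q\{s:\tilde Q^{(j)}(s)>e^\varepsilon u\}.$$
Every realization of $B$ is $t$-sparse. We show that some realization satisfies both inclusions.

*Second inclusion.* By independence, $\mathbf E\tilde Q(s)\le Q(s)$. If $Q(s)\le u$, Markov's inequality applied to each copy gives $\Pr\{s\in B\}\le e^{-q\varepsilon}$. By (6), the probability that some such $s$ lies in $B$ is at most $1/11$.

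*First inclusion.* Let $g(s)>u$. Then $Q(s)>u$ and $\varepsilon+\sum_l\beta_l(s)<1$. By (9), $a_l(y)W_l(y|s)=\bar a_l(s)Q_l(y|s)$. Bayes' rule gives
$$\tilde Q(s)=Q(s)\prod_{l=1}^J\frac1t\sum_{i=1}^t\frac{Q_l(s|Y_{l,i})}{Q(s)}\ \ge\ Q(s)\prod_{l=1}^J\frac1t\sum_{i=1}^t\xi_{l,i},$$
where
$$\xi_{l,i}=\frac{Q_l(s|Y_{l,i})}{Q(s)}\,\mathbf 1\{Q_l(s|Y_{l,i})\le\theta\}.$$
These variables lie in $[0,\theta/u]$ and have mean $1-\beta_l(s)$. Their second moments are therefore at most $\theta/u$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields
$$\Pr\Big\{\frac1t\sum_i\xi_{l,i}<1-\beta_l(s)-\frac\varepsilon J\Big\}\le\exp\Big(-\frac{t\varepsilon^2u}{2J^2\theta}\Big)\le e^{-2q}.$$
The last step uses $t\ge q^3\theta/u$ and $q\varepsilon\ge2J$.

The probability that this event occurs for some $s$, some $l$, and some copy is at most $qJ|\mathcal S|e^{-2q}\le1/11$. When none of these events occurs, every copy satisfies
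$$\tilde Q^{(j)}(s)\ge Q(s)\prod_l\Big(1-\beta_l(s)-\frac\varepsilon J\Big)\ge Q(s)\Big(1-\varepsilon-\sum_l\beta_l(s)\Big)=e^\varepsilon g(s)>e^\varepsilon u.$$
Thus $s\in B$. Both inclusions hold with probability at least $9/11$. ∎

### C. Proof of Lemma 3

*Part a):* First consider one memoryless pair $(K^n,Z^n)$, a rate $r$, and $\eta>0$. We claim that there is $\kappa>0$ such that, for large $n$ and every $\varphi$ taking at most $e^{nr}$ values,
$$\Pr\{p(K^n|\varphi(Z^n))>e^{-n(h(r)-\eta)}\}\le e^{-n\kappa}.\tag{12}$$
This is trivial if $h(r)\le\eta$. Otherwise put $T=e^{n(h(r)-\eta)}$, and assign the key sequences independently and uniformly to $\lceil2T\rceil$ bins. A key in a list of size at most $T$ is the only list element in its bin with probability at least $1/2$.

Some assignment therefore gives a one helper code that decodes correctly with probability at least $\Gamma_T(K^n|\varphi(Z^n))/2$. Theorem A b) with $r'=h(r)-\eta/2$, together with (1), proves (12).

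Now take any protocol among the probes of a split model. By Property 1 a), the pairs $(K_l^n,Z_l^n)$ remain independent given $\Pi=\pi$, and the $l$-th pair is conditioned only on $Z_l^n\in A_l(\pi)$. Let $\rho_l$ be the value of $\Pr\{K_l^n=k\mid Z_l^n\in A_l(\pi)\}$ at $(k,\pi)=(K_l^n,\Pi)$. Then
$$p(K^n|\Pi)=\prod_l\rho_l,\qquad p(K^n|Z_j^n,\Pi)=p(K_j^n|Z_j^n)\prod_{l\ne j}\rho_l.$$

Condition on the inputs of all probes other than $l$. This does not change the law of $(K_l^n,Z_l^n)$. By Property 1 b), the transcript becomes an encoder of $Z_l^n$ with at most $e^{nR_l}$ values and cells $A_l(\pi)$. Hence (12) gives
$$\Pr\{\rho_l>e^{-n(h_l(R_l)-\eta)}\}\le e^{-n\kappa}.$$
By the Chernoff bound, the event $p(K_j^n|Z_j^n)>e^{-n(H(K_j|Z_j)-\eta)}$ also has exponentially small probability. After decreasing $\kappa$, (1) gives
$$G_j(T)\le Le^{-n\kappa}+Te^{-n(H_j-L\eta)}\qquad(0\le j\le L)$$
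for every $T>0$. Taking $\eta=\gamma/(2L)$ proves part a).

*Part b):* Each probe $l\ne j$ writes the helper message of a code from Theorem A a), at a rate slightly below $R_l$. List the decoder's outputs over all values of the other message. Since $h_l$ is continuous at $R_l>0$, we obtain a list of size at most $e^{n(h_l(R_l)+\gamma/L)}$ that contains $K_l^n$ with probability tending to one.

If $j\ge1$, probe $j$ writes nothing and lists all $k$ with $p(k|Z_j^n)\ge e^{-n(H(K_j|Z_j)+\gamma/L)}$. This list contains $K_j^n$ with probability tending to one. The product of the $L$ lists proves the claim. ∎

### D. Necessity of Conditional Independence in Theorem 3

We adapt the instance hiding scheme of Beaver and Feigenbaum [25]. Let $S$ be uniform on $\{0,1\}^n$, and let $N=2$ and $J=n+1$. Take a prime field $\mathbb F$ with $n+1<|\mathbb F|\le2n+2$. Independently draw $U$ uniformly from $\mathbb F^n$ and $(\omega_1,\dots,\omega_J)$ uniformly from the vectors in $\mathbb F^J$ with zero sum. Set $Y_l=(S+lU,\omega_l)$. Each $Y_l$ is independent of $S$.

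For any $f:\{0,1\}^n\to\{0,1\}$, let $\tilde f$ be its multilinear extension. Lagrange interpolation gives constants $\lambda_l$ with $f(S)=\sum_l\lambda_l\tilde f(S+lU)$. Observer $l$ writes $\lambda_l\tilde f(S+lU)+\omega_l$. The transcript determines $f(S)$, so the left side of (5) equals $1/2$.

Given $(S,U,\omega_l)$, the other messages are uniform subject to the total being $f(S)$. The law of $(Y_l,\Pi)$ therefore depends on $S$ only through $f(S)$, and $\Gamma_T(S|Y_l,\Pi)\le2T2^{-n}$. For $\varepsilon=1/20$, the parameter $q$ is polynomial in $n$, so the right side of (5) tends to $1/4$. Thus, for large $n$, (5) fails for every $f$.
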